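# TOPOLOGICAL ENTROPY AND CHATTERING IN THE DISCOUNTED CONTROL OF PIECEWISE DETERMINISTIC MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often an optimal strategy must change its action when the control acts on the jumps of a piecewise deterministic Markov process but not on its flow. We consider a smooth flow in a bounded trapping region, finitely many actions, smooth jump maps, and Lipschitz rates and costs. Let $h$ be the topological entropy of the flow and $\alpha$ the discount rate. Suppose that $\alpha>h$ and that the jump rates are below a bound determined by $\alpha$, the flow, and the jump maps. Then, after almost any constants are added to the costs of the actions, every optimal strategy makes a finite expected discounted number of switches. This threshold is exact for every three-dimensional flow without equilibria that enters a smooth domain transversally. For such a flow with $\alpha<h$, there are a smooth jump map, arbitrarily small rates, and an open set of costs for which every optimal strategy from a suitable initial state switches, with positive probability, on a Cantor set of times. For the same flows and small rates, the number of switches needed to keep the action within $\delta$ of optimal has worst-case generic growth exponent $\max\{0,h/\alpha-1\}$ in $1/\delta$.

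**Key words.** piecewise deterministic Markov process, discounted cost, chattering, topological entropy, horseshoe

**AMS subject classifications.** Primary, 90C40; Secondary, 60J25, 37B40

## 1. Introduction

A piecewise deterministic Markov process (PDMP) in the sense of Davis [8] moves along a flow $\phi$ and is interrupted by random jumps. Costa, Dufour, and Piunovskiy [7] studied its discounted control when the controller chooses the rate and the destination of the jumps but has no influence on $\phi$. They solved the Bellman–Hamilton–Jacobi (BHJ) equation and derived strategies from its optimal and $\delta$-optimal measurable selectors. Such a selector calls for a new action whenever the flow carries the state from one decision region to another. Measurability says nothing about how often this happens.

Our purpose is to count these switches. The difficulty is that the merit of a jump $x\mapsto g(x)$ depends on the value function along the curve $t\mapsto g(\phi(x,t))$. This curve usually crosses the flow lines, whereas the BHJ equation gives regularity only along them. We show that the count is governed by the topological entropy $h$ of the uncontrolled flow, compared with the discount rate $\alpha$.

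Switches have been counted in two neighboring theories. For continuous-time Markov decision processes with finitely many states and actions and a finite horizon, Miller [17] proved that a piecewise constant policy is optimal. The cost of holding actions fixed on a time grid is studied in [22]. In deterministic control, Fuller [9] found an optimal control whose switching times accumulate, and Kupka [13] showed that such chattering can be stable. For generic single-input time-optimal problems, the switching set is nevertheless at most countable [2]. Approximation of chattering controls is treated in [6]. In these deterministic problems it is the controlled drift that produces the chattering.

Discounting has also been compared with chaos. The classical Lipschitz estimate for a value function requires the discount rate to exceed the expansion rate of the dynamics [1]. Below that rate, discounted sums along orbits can be nowhere differentiable [10, 20]. The competition between the number of branches of an expanding map and a contraction factor appears in [19]. Montrucchio and Sorger [18] bound the entropy of the optimal dynamics of a concave model by the discount rate. We know of no earlier result relating entropy to the number of switches of an optimal control. A Lipschitz estimate cannot locate our threshold, since a flow with zero entropy may have arbitrarily strong saddles.

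Our results concern a smooth flow in a bounded trapping region, finitely many actions, smooth jump maps, and Lipschitz rates and costs. For jump rates that are small enough, Theorem 5.3 gives two upper bounds in any dimension. Both hold after almost any constant prices are added to the costs of the actions. If $\alpha>h$, every optimal strategy has a finite expected discounted number of switches. If $p\ge1$ and $p\alpha>h$, the action can be kept $\delta$-optimal with $O(\delta^{1-p}\log^2\delta)$ switches.

Theorem 6.4 is the converse. If the flow has a horseshoe of entropy greater than $p\alpha$, we construct a smooth jump map, arbitrarily small rates, and an open set of costs for which at least a constant times $\delta^{1-p}$ switches are necessary. In these models every optimal strategy, even a randomized or history-dependent one, switches on a Cantor set with positive probability. Theorem 6.5 concludes that the threshold and the exponent are exact for each three-dimensional flow without equilibria that enters a smooth domain transversally. We do not decide whether switching is finite when $\alpha=h$, and we do not treat the forced boundary jumps allowed in [7].

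The upper bounds use Yomdin's reparametrization of curves [21] and a version of the Banach indicatrix argument (compare [15]). The lower bounds use a covering argument modeled on the blenders of Bonatti and Díaz [3]. The horseshoes come from Katok's theorem [11], in the form for flows that Meiwes [16] derived from [14].

Sections 2 and 3 describe the model, the quantities to be estimated, and the assumptions. Section 4 collects preliminary results. The upper bounds are proved in section 5 and the lower bounds in section 6, which closes with an example showing that a restriction on the rates is needed.

## 2. The controlled PDMP

This section specializes the model of [7]. Smooth means $C^\infty$. For a real function $f$, we write $\|f\|_{\mathrm{Lip}}$ for the larger of $\sup|f|$ and the Lipschitz constant of $f$. The upper Lebesgue integral is denoted by $\int^*$.

### 2.1. Parameters of the model

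The model consists of the following objects.

- The state space $\mathbf X$ is a bounded open subset of $\mathbb R^d$ with closure $\mathbf Y$.
- The flow $\phi$ is generated by a vector field $v$ on $\mathbb R^d$. We put $\mathbf Y_t=\phi(\mathbf Y,t)$.
- The action set $\mathbf A$ is finite and carries a fixed order. Every action is feasible in every state.
- $(\mathbf Z,\mu)$ is a probability space of marks. Under action $a$, a jump from $x$ to $g_z(x)$ occurs at rate $\lambda(x,a,z)\mu(dz)$. The functions $g$ and $\lambda$ are jointly measurable.

The transition rate therefore acts on functions by
$$qf(x,a)=\int_{\mathbf Z}\lambda(x,a,z)\big[f(g_z(x))-f(x)\big]\mu(dz).\tag{1}$$
Both the intensity and the law of the destination depend on the action. Jumps with $g_z(x)=x$ are disregarded. We also use the operator
$$\mathcal Tf(x)=\int_0^\infty e^{-\alpha t}f(\phi(x,t))\,dt,$$
where $\alpha>0$ is the discount rate.

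### 2.2. Admissible strategies

Let $T_0=0$, let $T_n$ be the $n$th jump time, and let $X_n$ be the state at $T_n$. Thus the controlled process is $\xi_t=\phi(X_n,t-T_n)$ on $[T_n,T_{n+1}[$.

A strategy $u=(\pi_n)_{n\ge0}$ prescribes on $]T_n,T_{n+1}]$ a probability on $\mathbf A$, which depends measurably on $(X_0,T_1,X_1,\dots,T_n,X_n)$ and on $t-T_n$. This probability is denoted by $\pi(\cdot|t)$, and the rates are averaged with respect to it. The law $\mathbb P^u_{x_0}$ of the process is constructed in [7, section 2].

## 3. Optimization problem and assumptions

### 3.1. Formulation of the problem

For a cost rate $C:\mathbf Y\times\mathbf A\to\mathbb R$, put
$$\mathcal V(u,x)=\mathbb E^u_x\int_0^\infty e^{-\alpha t}\sum_aC(\xi_t,a)\pi(a|t)\,dt,\qquad W(x)=\inf_u\mathcal V(u,x).$$
A strategy is *optimal at* $x_0$ if $\mathcal V(u,x_0)=W(x_0)$. Define
$$H(x,a)=C(x,a)+qW(x,a),\qquad \Delta(x,a)=H(x,a)-\min_bH(x,b).$$

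**Definition 3.1.** *For $\delta\ge0$, a strategy is $\delta$-greedy at $x_0$ if, $\mathbb P^u_{x_0}$-almost surely, $\pi(\cdot|t)$ is concentrated on $\{a:\Delta(\xi_t,a)\le\delta\}$ for almost every $t$.*

The $\delta$-optimal selectors of [7, Theorem 5.5] are the nonrandomized stationary examples.

**Definition 3.2.** *A time $t>0$ is a switching time if there is no neighborhood of $t$ on which $s\mapsto\pi(\cdot|s)$ is almost everywhere constant. With $\mathcal S$ denoting the random closed set of switching times, put*
$$\mathcal N(u,x_0)=\mathbb E^u_{x_0}\sum_{t\in\mathcal S}e^{-\alpha t},\qquad \mathcal N_\delta(x_0)=\inf\{\mathcal N(u,x_0):u\text{ is }\delta\text{-greedy at }x_0\}.$$

Finite switching cannot hold for all costs. Even without jumps, the difference of two smooth costs can change sign infinitely often on an arc of the flow. We therefore introduce *prices* $c\in\mathbb R^{\mathbf A}$. A superscript $c$ refers to the problem with cost rate $C(x,a)+c_a$.

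### 3.2. Assumptions

Assumption A is in force throughout. Assumption B is needed only in Theorem 6.5.

*Assumption A.*

(A1) The field $v$ is smooth with compact support, and $\mathbf Y_t\subset\mathbf X$ for all $t>0$.

(A2) Each $g_z$ is a smooth map of $\mathbb R^d$ with $g_z(\mathbf Y)\subset\mathbf X$. The derivatives of each order are bounded on $\mathbf Y$, uniformly in $z$.

(A3) We have $0\le\lambda\le K$ for a constant $K<\alpha/2$. The functions $C(\cdot,a)$ and $\lambda(\cdot,a,z)$ are Lipschitz on $\mathbf Y$, uniformly in $a$ and $z$.

*Assumption B.* The dimension is $d=3$, the set $\mathbf X$ is connected with smooth boundary, and $v$ is transverse to $\partial\mathbf X$ and has no zero in $\mathbf Y$.

By (A1), the active boundary of [7] is empty. We denote by $h$ the topological entropy of $\phi(\cdot,1)$ on $\mathbf Y$.

## 4. Preliminary results

Lemma 4.1 characterizes optimal strategies, and Lemma 4.2 allows different prices to be compared. Entropy enters through Lemma 4.3.

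**Lemma 4.1.** *The value function extends continuously to $\mathbf Y$ and satisfies*
$$W=\mathcal T\Big(\min_a\{C(\cdot,a)+qW(\cdot,a)\}\Big).\tag{2}$$
*It is the uniform limit of the iterates of this equation started from zero. For every strategy,*
$$\mathcal V(u,x_0)=W(x_0)+\mathbb E^u_{x_0}\int_0^\infty e^{-\alpha t}\sum_a\Delta(\xi_t,a)\pi(a|t)\,dt.\tag{3}$$
*In particular, a strategy is optimal at $x_0$ if and only if it is $0$-greedy there, and a $\delta$-greedy strategy loses at most $\delta/\alpha$.*

*Proof.* The right-hand side of (2) defines a contraction with constant $2K/\alpha$ on the continuous functions on $\mathbf Y$. Its fixed point $\widetilde W$ has, along the flow, the derivative
$$\mathcal X\widetilde W=\alpha\widetilde W-\min_a\{C+q\widetilde W\}.$$
The Dynkin formula [7, Corollary 4.3] expresses $\mathcal V(u,x_0)-\widetilde W(x_0)$ as the expected discounted integral of $\mathcal X\widetilde W-\alpha\widetilde W+C+q\widetilde W$. This is (3) for $\widetilde W$. The integral vanishes for the feedback that selects the first minimizing action, so $\widetilde W=W$ on $\mathbf X$. ∎

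**Lemma 4.2.** (i) *The function $H^c(x,a)$ is continuous in $(x,c)$. If $c_a$ is raised by $\eta>0$, then $H^c(x,a)-H^c(x,b)$ rises by at least $\eta/2$ for every $b\ne a$.*

(ii) *For each $x_0$ there is a measure $\nu$ on $\mathbf X$, of mass at most $2$, such that for all strategies and all Borel $f\ge0$,*
$$\mathbb E^u_{x_0}\sum_{n:T_n<\infty}e^{-\alpha T_n}f(X_n)\le\int f\,d\nu.$$

*Proof.* (i) By the definition of the value, raising $c_a$ by $\eta$ adds to $W^c$ a function with values in $[0,\eta/\alpha]$. This gives the continuity. By (1), the difference $qW^c(x,a)-qW^c(x,b)$ changes by at most $K\eta/\alpha\le\eta/2$.

(ii) Define the kernel
$$\Pi f(x)=K\int_0^\infty e^{-\alpha t}\int_{\mathbf Z}f\big(g_z(\phi(x,t))\big)\mu(dz)\,dt.$$
Bound the rates by $K$ and the survival probability by $1$. Then the conditional expectation of $e^{-\alpha(T_{n+1}-T_n)}f(X_{n+1})$, given the history at $T_n$, is at most $\Pi f(X_n)$. Since $\Pi$ has mass $K/\alpha<1/2$, we can take $\nu=\sum_{n\ge0}\Pi^n(\cdot|x_0)$. ∎

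Given an integer $r\ge2$, call a smooth curve $\gamma:[0,1]\to\mathbf Y$ *$\varepsilon$-bounded* if $|\gamma^{(j)}|\le\varepsilon$ for $1\le j\le r$. A *unit curve* is a $1$-bounded curve. Restrictions to subintervals are always reparametrized affinely by $[0,1]$, so restriction preserves these properties. To *cut* a curve means to partition its parameter interval into subintervals.

The next lemma is the one-dimensional case of Yomdin's argument [21]. We include a proof of the form we need.

**Lemma 4.3.** *For every $\beta>h$ there are $r\ge2$ and $M\ge1$ such that, for every unit curve $\gamma$ and every $t\ge0$, the curve $\phi(\gamma(\cdot),t)$ can be cut into at most $Me^{\beta t}$ unit curves.*

*Proof.* First suppose that $|\gamma^{(r)}|\le\varepsilon$, and let $B$ be a closed ball of radius $\varepsilon$. We claim that $\gamma^{-1}(B)$ is covered by at most $k_r$ intervals on which $\gamma$ is $\varepsilon$-bounded, where $k_r$ depends only on $r$.

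After an affine change of coordinates, $\varepsilon=1$ and $B$ is centered at $0$. The Taylor polynomial $P$ of $\gamma$ of degree $r-1$ satisfies $|\gamma-P|\le1$. Hence $\gamma^{-1}(B)$ lies in $\{s\in[0,1]:|P(s)|^2\le4\}$, a union of at most $2r$ intervals. On each of them the reparametrized curve is bounded by $3$, and its $r$th derivative is bounded by $1$. The Landau–Kolmogorov inequality bounds the intermediate derivatives in terms of $r$. A further subdivision into equal parts proves the claim.

Let $\chi$ be a Lipschitz constant of $v$, and put $\eta=(\beta-h)/2$. Choose $r$, and then $T>0$, so that $3k_re^{\chi T/r}\le e^{\eta T}$. Put $f=\phi(\cdot,T)$. For an $\varepsilon$-bounded curve $\gamma$, the chain rule gives
$$|(f\circ\gamma)^{(r)}|\le e^{\chi T}\varepsilon+O(\varepsilon^2)\le2e^{\chi T}\varepsilon,$$
provided $\varepsilon\le1$ is fixed small enough. Cutting into at most $3e^{\chi T/r}$ equal parts reduces this derivative to $\varepsilon$. By the claim, $(f\circ\gamma)^{-1}(B)$ is covered by at most $e^{\eta T}$ intervals on which $f\circ\gamma$ is $\varepsilon$-bounded.

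By induction, for each $y\in\mathbf Y$ the set
$$\{s:|f^j(\gamma(s))-f^j(y)|\le\varepsilon\text{ for }1\le j\le n\}$$
is covered by at most $e^{\eta Tn}$ intervals on which $f^n\circ\gamma$ is $\varepsilon$-bounded. By the definition of entropy, $O(e^{(h+\eta)Tn})$ such sets cover $[0,1]$, uniformly in $\gamma$. Trimming the intervals to a partition cuts $f^n\circ\gamma$ into $O(e^{\beta Tn})$ unit curves.

Finally, a unit curve can be cut into $\lceil1/\varepsilon\rceil$ curves that are $\varepsilon$-bounded. The remaining time $t-nT\in[0,T[$ costs a bounded factor, by the chain rule. ∎

## 5. Upper bounds and the variation of the value function

The main result of this section is Theorem 5.3. It rests on Proposition 5.1, which bounds the variation of $H^c$ along curves for all prices at once, and on Lemma 5.2, which converts that bound into a count of crossings.

Fix $\beta>h$ and take $r$ and $M$ from Lemma 4.3. By (A2), there is an integer $G$ such that $g_z\circ\gamma$ can be cut into $G$ unit curves for every $z$ and every unit curve $\gamma$. Put
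$$L=2M(1+G).\tag{4}$$
This constant depends only on $\beta$, the flow on $\mathbf Y$, and the jump maps.

For $p\ge1$ and a pseudometric $D$ on $\mathbf Y$, define
$$|\gamma|_D=\sup\Big(\sum_iD(\gamma(s_i),\gamma(s_{i+1}))^p\Big)^{1/p},$$
where the supremum is over all partitions of $[0,1]$. Let $\operatorname{var}D$ be the supremum of $|\gamma|_D$ over unit curves. If $\gamma$ can be cut into $k$ unit curves, then
$$|\gamma|_D\le k\operatorname{var}D,\qquad |\gamma|_D\le k^{1/p}(\operatorname{var}D+\sup D).\tag{5}$$
The first bound follows from the triangle inequality. For the second, at most $k-1$ intervals of a partition contain a cut point in their interior, and each of the others lies within a single piece.

**Proposition 5.1.** *Let $p\ge1$, $R>0$, and $\alpha>\beta/p+LK$. Then the pseudometric*
$$D'(x,y)=\max_{a\in\mathbf A,\ c\in[-R,R]^{\mathbf A}}|H^c(x,a)-H^c(y,a)|$$
*satisfies $\operatorname{var}D'<\infty$.*

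*Proof.* Put $W_0^c=0$ and define recursively
$$H_n^c(\cdot,a)=C(\cdot,a)+c_a+qW_n^c(\cdot,a),\qquad W_{n+1}^c=\mathcal T\big(\min_aH_n^c(\cdot,a)\big).$$
These functions are bounded uniformly in $n$ and $c\in[-R,R]^{\mathbf A}$. Let $D_n(x,y)=\max_c|W_n^c(x)-W_n^c(y)|$, and define $D_n'$ from $H_n^c$ as in the statement. By (1) and (A3), there is a constant $B$, independent of $n$, such that $D_n'\le B$ and
$$D_n'(x,y)\le B|x-y|+KD_n(x,y)+K\int_{\mathbf Z}D_n(g_z(x),g_z(y))\mu(dz).$$
Moreover,
$$D_{n+1}(x,y)\le\int_0^\infty e^{-\alpha t}D_n'(\phi(x,t),\phi(y,t))\,dt.$$

Apply Minkowski's inequality to these estimates on a fixed partition of a unit curve. The first bound in (5) gives
$$\operatorname{var}D_n'\le B+K(1+G)\operatorname{var}D_n.$$
Lemma 4.3 and the second bound in (5) give
$$\operatorname{var}D_{n+1}\le\frac{M}{\alpha-\beta/p}\,(\operatorname{var}D_n'+B).$$
By (4) and the hypothesis on $\alpha$, it follows that
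$$\operatorname{var}D_{n+1}\le\frac{2MB}{\alpha-\beta/p}+\frac12\operatorname{var}D_n.$$
Since $D_0=0$, both sequences of variations are bounded. Letting $n\to\infty$ on each fixed partition proves the result. ∎

**Lemma 5.2.** *Let $F:[0,1]\times[-R,R]\to\mathbb R$ be continuous, with $F(s,c')-F(s,c)\ge(c'-c)/2$ for $c'>c$. Suppose that every partition of $[0,1]$ satisfies*
$$\sum_i\max_c|F(s_{i+1},c)-F(s_i,c)|^p\le V.$$
*For $\delta>0$, let $n_\delta(c)$ be the largest number of nonoverlapping intervals $[s,s']$ with $F(s,c)\le0$ and $F(s',c)\ge\delta$. Let $n_0(c)$ be the number of zeros of $F(\cdot,c)$. Then*
$$\int_{-R}^Rn_\delta(c)\,dc\le(2+4^pV)\,\delta^{1-p}\qquad(0<\delta\le1).$$
*If $p=1$, then also $\int_{-R}^R n_0(c)\,dc\le2+4V$.*

*Proof.* Put $t_0=0$. Let $t_{j+1}$ be the first $s>t_j$ for which
$$s=1,\qquad\text{or}\qquad s=t_j+\delta,\qquad\text{or}\qquad\max_c|F(s,c)-F(t_j,c)|=\delta/4.$$
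This produces at most $1+\delta^{-1}+(4/\delta)^pV$ intervals $[t_j,t_{j+1}]$. Let $k_\delta(c)$ be the number of them that contain a zero of $F(\cdot,c)$.

The $j$th interval can contain a zero only if $|F(t_j,c)|\le\delta/4$. This confines $c$ to an interval of length at most $\delta$. Therefore $\int k_\delta\,dc\le(2+4^pV)\delta^{1-p}$.

Each interval counted by $n_\delta(c)$ contains a zero, and between two such zeros the function reaches $\delta$. Its oscillation on $[t_j,t_{j+1}]$ is at most $\delta/2$, so $n_\delta\le k_\delta$. Finally, $n_0\le\liminf_{i\to\infty}k_{1/i}$ because the mesh tends to zero, and Fatou's lemma gives the last assertion. ∎

**Theorem 5.3.** *Suppose Assumption* A *holds. Let $\beta>h$, let $L$ be given by* (4), *and fix $x_0\in\mathbf X$ and $R>0$.*

(i) *If $p\ge1$ and $\alpha>\beta/p+LK$, there is a constant $B$ such that*
$$\int^*_{[-R,R]^{\mathbf A}}\mathcal N^c_\delta(x_0)\,dc\le B\delta^{1-p}\qquad(0<\delta\le1).$$
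*For almost every $c\in\mathbb R^{\mathbf A}$, we have $\mathcal N^c_\delta(x_0)=O(\delta^{1-p}\log^2\delta)$ as $\delta\downarrow0$.*

(ii) *If $\alpha>\beta+LK$, then*
$$\int^*_{[-R,R]^{\mathbf A}}\sup\{\mathcal N(u,x_0):u\text{ is optimal at }x_0\text{ for the prices }c\}\,dc<\infty.$$
*In particular, for almost every $c$, each optimal strategy almost surely switches finitely often in every bounded time interval.*

*Proof.* For $x\in\mathbf Y$ and $a\ne b$, consider
$$F(s,c_a)=H^c(\phi(x,s),a)-H^c(\phi(x,s),b),$$
with the other prices fixed in $[-R,R]$. The arcs $\phi(x,\cdot)|_{[0,1]}$ can be cut into a bounded number of unit curves. By Proposition 5.1 and Lemma 4.2(i), Lemma 5.2 applies with a constant $V$ independent of $x$ and of the other prices.

Denote the resulting counts by $n_\delta^{ab}(x,c)$. They are Borel functions, since $H$ is continuous. Put
$$Z_\delta(x,c)=1+\sum_{k\ge0}e^{-\alpha k}\Big(1+\sum_{a\ne b}n_\delta^{ab}(\phi(x,k),c)\Big),\qquad \overline Z_\delta(c)=\int Z_\delta(x,c)\,\nu(dx).$$
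The measure $\nu$ of Lemma 4.2(ii) does not depend on $c$. Tonelli's theorem therefore gives
$$\int_{[-R,R]^{\mathbf A}}\overline Z_\delta(c)\,dc\le B\delta^{1-p}\qquad(0<\delta\le1).\tag{6}$$
For $p=1$ it also shows that $\overline Z_0$ is integrable.

(i) Use the following rule with hysteresis. At time $0$ and after each jump, choose the first minimizer of $H^c$. Keep the current action $a$ until $\Delta^c(\xi_t,a)$ reaches $\delta$, then choose the first minimizer again, and continue. By uniform continuity, these changes do not accumulate between jumps. The action is a Borel function of $X_n$ and $t-T_n$, so the rule defines an admissible $\delta$-greedy strategy.

Suppose that $a$ is chosen at one change and replaced by $b$ at the next. Between these two times, $H^c(\cdot,a)-H^c(\cdot,b)$ rises from a nonpositive value to $\delta$. Hence the number of changes in $]T_n+k,T_n+k+1]$ before $T_{n+1}$ is at most
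$$1+\sum_{a\ne b}n_\delta^{ab}(\phi(X_n,k),c).$$
Allow also one switch at each jump. Lemma 4.2(ii) then gives $\mathcal N_\delta^c(x_0)\le\overline Z_\delta(c)$, and (6) proves the integral bound.

By (6), the series $\sum_{j\ge1}j^{-2}2^{-j(p-1)}\overline Z_{2^{-j}}(c)$ converges for almost every $c$ in the cube. Since $\mathcal N^c_\delta$ is nonincreasing in $\delta$ and $R$ is arbitrary, the second assertion follows.

(ii) An optimal strategy is $0$-greedy. Suppose that $t$ is not a jump time and that the numbers $H^c(\xi_t,a)$, $a\in\mathbf A$, are distinct. Then the minimizer is unique and constant near $t$, so $t\notin\mathcal S$. Thus all switches between jumps are counted by the functions $n_0^{ab}$, and Lemma 4.2(ii) gives $\mathcal N(u,x_0)\le\overline Z_0(c)$. ∎

*Remark* 5.4. (a) If $d\le2$, then $h=0$, by the Poincaré–Bendixson theorem and the variational principle. Part (ii) then applies to every discount rate, provided $K$ is small enough.

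(b) Entropy was used only through Lemma 4.3. For the product of a flow with itself, that lemma holds with the same exponent $\beta$, as one sees by superposing the two subdivisions, although the entropy doubles. Hence $h$ cannot be the exact threshold in all dimensions.

## 6. Lower bounds and the entropy threshold

By a *horseshoe* we mean a compact invariant hyperbolic set $\Lambda\subset\mathbf X$, with one-dimensional unstable bundle, on which $\phi$ is conjugate to the suspension of a full shift under a continuous roof function. Its entropy is denoted by $h_\Lambda$.

Lemma 6.1 extracts a convenient subsystem, and Lemma 6.2 is the covering argument. Proposition 6.3 combines them to produce a discounted cost with persistent sign changes. The main results are Theorems 6.4 and 6.5.

Write $\Sigma_N=\{1,\dots,N\}^{\mathbb Z}$, and let $\sigma$ denote the left shift. For $0<\rho<1$ and a function $f$ on $\Sigma_N$, put
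$$[f]_\rho=\sup\{\rho^{-k}|f(w)-f(w')|:k\ge0,\ w_j=w'_j\text{ for all }j<k\}.$$
We identify the set $\Omega$ of one-sided sequences $(w_0,w_1,\dots)$ with $\{w\in\Sigma_N:w_j=1\text{ for }j<0\}$.

**Lemma 6.1.** *Let $\Lambda$ be a horseshoe and $0<\beta<h_\Lambda$. There are a smooth compact hypersurface $\mathbf S\subset\mathbf Y_4$, transverse to $v$ and with $\Lambda\cap\partial\mathbf S=\emptyset$, and a constant $B_0$ with the following property. For arbitrarily large $T$, there are an integer $N\ge e^{\beta T}$, a continuous injection $y:\Sigma_N\to\Lambda\cap\mathbf S$, and continuous functions $\tau,\zeta:\Sigma_N\to\mathbb R$ such that:*

(i) *The orbit of $y(w)$ first returns to $y(\Sigma_N)$ at time $\tau(w)$, at the point $y(\sigma w)$. Its intermediate intersections with $\mathbf S$ lie in a fixed compact set disjoint from $y(\Sigma_N)$.*

(ii) *The seminorms $[y]_{\rho_0}$, $[\tau]_{\rho_0}$, and $[\zeta]_{\rho_0}$ are finite for $\rho_0=e^{-\beta T}$.*

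(iii) *The function $\widetilde\tau=\tau+\zeta-\zeta\circ\sigma$ depends only on $(w_j)_{j\le0}$, and $|\widetilde\tau-T|\le B_0$.*

(iv) *The set $y(\Omega)$ lies on a smooth embedded open arc in $\mathbf S$. For each $k$, the smallest subarcs containing the images of the cylinders of length $k$ in $\Omega$ are pairwise disjoint.*

*Proof.* Divide the base of the suspension into small cylinders, and slide each of them along the flow, for a short time, into a hyperplane transverse to $v$. Small neighborhoods of the resulting compact sets in these hyperplanes form $\mathbf S$. We can arrange that $\mathbf S\subset\mathbf Y_4$, because $\Lambda$ lies in the open set $\phi(\mathbf X,4)$. We identify $\Lambda\cap\mathbf S$ with a full shift, two of whose symbols are called $1$ and $2$.

The return map $P$ and the return time $\varrho$ extend smoothly near $\Lambda\cap\mathbf S$, and this set is hyperbolic for $P$. Let $J$ be the logarithm of the unstable derivative of $P$. Choose $\varepsilon_0>0$ so that points with different zeroth symbols are at distance at least $3\varepsilon_0$. We use three standard facts [4, 5, 12].

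- The functions $\varrho$ and $J$ are Hölder continuous on the shift.
- The pressure of $-s\varrho$ is positive for $s<h_\Lambda$. The pressure of $-J$ is nonpositive, by Ruelle's inequality.
- By the unstable manifold theorem and bounded distortion, there are $m_0$ and $B_1$ with the following property. If $\omega'_j=\omega_j$ for all $j\le m_0$, then $\omega'$ lies on the smooth local unstable curve of $\omega$, and the arc $[\omega,\omega']$ joining them has length at most $\varepsilon_0$. Moreover, $P^{-k}[\omega,\omega']=[\sigma^{-k}\omega,\sigma^{-k}\omega']$, and
$$\operatorname{length}P^{-k}[\omega,\omega']\le B_1\exp\Big(-\sum_{j=1}^kJ(\sigma^{-j}\omega)\Big).\tag{7}$$

For a word $\mathsf a$ of length $n$, let $\varrho(\mathsf a)$ be the maximum on its cylinder of the $n$th Birkhoff sum of $\varrho$. Let $J(\mathsf a)$ be the minimum of that of $J$. The function $\varrho(\cdot)$ is subadditive under concatenation.

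Fix $\beta'\in\,]\beta,h_\Lambda[$. Since the pressure of $-\beta'\varrho$ is positive, there is $n_1$ with
$$\sum_{|\mathsf a|=n_1}e^{-\beta'\varrho(\mathsf a2)}\ge1.$$
Fix $m_1>\max\{n_1,m_0\}$, and consider the words
$$\mathsf b=1^{m_1}2\,\mathsf a_12\,\mathsf a_22\cdots\mathsf a_l2,\qquad|\mathsf a_i|=n_1.$$
Denote their common length by $n$. The sum $\sum_{\mathsf b}e^{-\beta'\varrho(\mathsf b)}$ is bounded below by a positive constant independent of $l$.

All the numbers $\varrho(\mathsf b)$ lie in $[n\min\varrho,n\max\varrho]$. Hence, for some integer $T$ comparable to $n$, at least $e^{\beta'T-o(n)}$ of the words satisfy $\varrho(\mathsf b)\in[T,T+1[$. Since the pressure of $-J$ is nonpositive, at most $e^{\beta T+o(n)}$ words of length $n$ satisfy $J(\mathsf b)<\beta T$. For large $l$, we can therefore select $N\ge e^{\beta T}$ words with
$$\varrho(\mathsf b)\in[T,T+1[,\qquad J(\mathsf b)\ge\beta T.$$

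Let $y(w)$ be the concatenation of the selected words indexed by $w$, with the word $w_0$ starting at position $0$. Let $\tau(w)$ be the $n$th Birkhoff sum of $\varrho$ at $y(w)$. The block $1^{m_1}$ occurs in a concatenation only at the start of a word, which proves (i).

If $w_j=w'_j$ for all $j<k$, then $y(w)$ and $y(w')$ agree at all positions up to $kn+m_0$. Thus (7) gives $[y]_{\rho_0}\le B_1$. Also $[\tau]_{\rho_0}<\infty$, since $\tau$ is a Lipschitz function of the point $y(w)$.

To define $\zeta$ we use Sinai's coboundary construction [4, Lemma 1.6]. Let $w^*$ be obtained from $w$ by replacing all letters of nonnegative index by $1$, and put
$$\zeta(w)=\sum_{i\ge1}\big[\tau(\sigma^{-i}w)-\tau(\sigma^{-i}w^*)\big].$$
The series converges uniformly. If $w$ and $w'$ agree at all negative indices, then
$$\zeta(w)-\zeta(w')=\sum_{i\ge1}\big[\tau(\sigma^{-i}w)-\tau(\sigma^{-i}w')\big].$$
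This gives $[\zeta]_{\rho_0}<\infty$. If also $w_0=w_0'$, the same identity applied to $\sigma w$ and $\sigma w'$ gives $\widetilde\tau(w)=\widetilde\tau(w')$. The Hölder continuity of $\varrho$ bounds both $|\zeta|$ and $|\tau-T|$ independently of $l$. This proves (ii) and (iii).

Finally, $y(\Omega)$ lies on one local unstable curve. Two distinct cylinders of length $k$ prescribe different symbols at some position $j\in[0,kn[$. The images of their subarcs under $P^j$ have length at most $\varepsilon_0$ and contain points at distance at least $3\varepsilon_0$ from each other. They are therefore disjoint, which proves (iv). ∎

For $N\ge2$ and $0<\theta\le1/16$, put
$$\mathsf d(i)=-1+\frac{2(i-1)}{N-1},\qquad\rho=\frac\theta2,\qquad\eta=\frac\theta8,\qquad m=\Big\lfloor\frac{\theta(N-1)}4\Big\rfloor.\tag{8}$$
Call $f:\Omega\to\mathbb R$ *small from level $n$* if $|f|\le\eta$ and $|f(w)-f(w')|\le\eta\rho^k$ whenever $w$ and $w'$ share their first $n+k$ letters, $k\ge0$.

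**Lemma 6.2.** *Let $U_n$, $n\ge0$, be uniformly bounded functions on $\Omega$ satisfying*
$$U_n(w)=\mathsf d(w_n)+\varepsilon_n(w)+\theta_n(w)U_{n+1}(w).\tag{9}$$
*Suppose that $\varepsilon_n$ is small from level $n$, and that $\theta_n$ takes values in $[\theta,1/16]$ and depends only on $w_0,\dots,w_n$. Let $R_0$ be small from level $0$.*

*Then there is a tree of words, rooted at the empty word, in which each word has $m$ one-letter extensions and which has the following property. On the cylinder of each of its words of length $n$, the function $U_0-R_0$ takes a value at least $\theta^n/4$ and a value at most $-\theta^n/4$.*

*Proof.* Equation (9) gives $\sup_n\sup|U_n|\le2$, and hence $|U_n-\mathsf d(w_n)|\le1/4$. Define
$$R_{n+1}=\frac{R_n-\mathsf d(w_n)-\varepsilon_n}{\theta_n}.$$
Then
$$U_0-R_0=\theta_0\cdots\theta_{n-1}(U_n-R_n).\tag{10}$$

We claim that $|R_n(w)-R_n(w')|\le\eta\rho^k$ whenever $w$ and $w'$ share their first $n+k$ letters. This holds for $n=0$. Suppose it holds for $n$, and let $w,w'$ share $n+1+k$ letters. They have the same $\mathsf d(w_n)$ and the same $\theta_n$, so
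$$|R_{n+1}(w)-R_{n+1}(w')|\le2\eta\rho^{k+1}/\theta=\eta\rho^k.$$
This proves the claim.

Call a word of length $n$ good if $|R_n|\le1/2$ on its cylinder. The empty word is good. Given a good word, let $R$ be one value of $R_n$ on its cylinder. At least $m$ letters $i$ satisfy $|\mathsf d(i)-R|\le\theta/4$. On the corresponding subcylinders,
$$|R_{n+1}|\le(\theta/4+2\eta)/\theta=1/2.$$
We can therefore build the tree from good words. On a good cylinder, $U_n-R_n\ge1/4$ when $w_n=N$, and $U_n-R_n\le-1/4$ when $w_n=1$. The result follows from (10). ∎

**Proposition 6.3.** *Let $p\ge1$, and let $\Lambda$ be a horseshoe with $h_\Lambda>p\alpha$. There are a smooth function $C_*$ supported in $\mathbf Y_4$, a smooth curve $\gamma:\mathbb R\to\mathbf Y_4$, constants $\theta\in\,]0,1[$ and $a_0,\eta_0>0$, and an integer $m\ge\max\{2,\theta^{1-p}\}$ with the following property.*

*Let $\psi:\mathbf Y\to\mathbb R$ and $\ell:[0,1]\to\mathbb R$ satisfy $\|\psi\|_{\mathrm{Lip}}\le\eta_0$ and $\|\ell\|_{\mathrm{Lip}}\le\eta_0$, and put*
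$$F(s)=\mathcal T(C_*+\psi)(\gamma(s))-\ell(s).$$
*Then, for each $n\ge0$, there is a family $\mathcal J_n$ of $m^n$ disjoint compact intervals in $]0,1[$, on each of which*
$$\max F\ge a_0\theta^n,\qquad\min F\le-a_0\theta^n.$$
*Every interval of $\mathcal J_n$ contains $m$ intervals of $\mathcal J_{n+1}$, and the lengths tend to zero uniformly as $n\to\infty$.*

*Proof.* Apply Lemma 6.1 with $\beta\in\,]p\alpha,h_\Lambda[$. Put $\theta=e^{-\alpha(T+B_0)}$ and use the notation (8). For $T$ large,
$$\theta\le e^{-\alpha\widetilde\tau}\le\frac1{16},\qquad\rho_0<\rho,\qquad m\ge\max\{2,\theta^{1-p}\}.$$
The last inequality holds because $\theta^pN\to\infty$. Fix such a $T$.

Let $\zeta_k(w)$ be the value of $\zeta$ after all letters of $w$ outside $[-k,k]$ are replaced by $1$. Then $\zeta_k\to\zeta$ uniformly and $[\zeta_k]_{\rho_0}\le[\zeta]_{\rho_0}$. Hence the functions
$$f_k(w)=\mathsf d(w_0)\big(e^{\alpha(\zeta_k(w)-\zeta(w))}-1\big)$$
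tend to zero uniformly and have bounded $\rho_0$-seminorms. Since $\rho>\rho_0$, it follows that $[f_k]_\rho\to0$. Fix $k$ so that both $\sup|f_k|$ and $[f_k]_\rho$ are at most $\eta/2$.

The function $y(w)\mapsto\mathsf d(w_0)e^{\alpha\zeta_k(w)}$ is locally constant. Extend it to a smooth function $\Psi$, with compact support in the interior of $\mathbf S$, that vanishes on the compact set in Lemma 6.1(i). Choose $t_0>0$ so small that $\phi$ embeds $\mathbf S\times[0,t_0]$. Choose a smooth function $\chi$ with compact support in $]0,t_0[$ and $\int e^{-\alpha t}\chi(t)\,dt=1$. Define
$$C_*(\phi(x,t))=\Psi(x)\chi(t)\qquad(x\in\mathbf S,\ 0\le t\le t_0),$$
and $C_*=0$ elsewhere. By Lemma 6.1(i),
$$\int_0^{\tau(w)}e^{-\alpha t}C_*(\phi(y(w),t))\,dt=\mathsf d(w_0)e^{\alpha\zeta_k(w)}.$$

Put $U(w)=e^{-\alpha\zeta(w)}\mathcal T(C_*+\psi)(y(w))$. Splitting the integral at time $\tau(w)$ gives
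$$U(w)=\mathsf d(w_0)+\varepsilon(w)+e^{-\alpha\widetilde\tau(w)}U(\sigma w),$$
where
$$\varepsilon(w)=f_k(w)+e^{-\alpha\zeta(w)}\int_0^{\tau(w)}e^{-\alpha t}\psi(\phi(y(w),t))\,dt.$$
By Lemma 6.1(ii), the supremum norm and the $\rho$-seminorm of the last term are $O(\|\psi\|_{\mathrm{Lip}})$. For $\eta_0$ small, $\sup|\varepsilon|$ and $[\varepsilon]_\rho$ are therefore at most $\eta$.

Parametrize the arc of Lemma 6.1(iv) by a diffeomorphism $\gamma$ from $\mathbb R$, with $y(\Omega)\subset\gamma(]0,1[)$. For $w\in\Omega$, put
$$s(w)=\gamma^{-1}(y(w)),\qquad R_0(w)=e^{-\alpha\zeta(w)}\ell(s(w)).$$
By Lemma 6.1(ii), $R_0$ is small from level $0$ once $\eta_0$ is small enough. Lemma 6.2 now applies with
$$U_n=U\circ\sigma^n,\qquad\varepsilon_n=\varepsilon\circ\sigma^n,\qquad\theta_n=e^{-\alpha\widetilde\tau\circ\sigma^n}.$$
Moreover, $F(s(w))=e^{\alpha\zeta(w)}(U_0-R_0)(w)$.

Take $a_0=\frac14e^{-\alpha\sup|\zeta|}$. Let $\mathcal J_n$ consist of the convex hulls of the images under $s$ of the cylinders of length $n$ in the tree. They are disjoint by Lemma 6.1(iv), and their lengths are $O(\rho_0^n)$. ∎

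**Theorem 6.4.** *Suppose* (A1) *holds, let $p\ge1$, and suppose that $\mathbf X$ contains a horseshoe with $h_\Lambda>p\alpha$. There are a state $x_0\in\mathbf X$, a smooth map $g:\mathbb R^d\to\mathbf X$, and smooth functions $b:\mathbb R^d\to[0,1]$ and $C_*$ such that the following holds for every sufficiently small $\kappa>0$.*

*Consider the model with $\mathbf A=\{0,1\}$, the single jump map $g$, the rate $\lambda(x,a)=\kappa ab(x)$, and any cost satisfying*
$$\|C(\cdot,a)-C_*\|_{\mathrm{Lip}}\le\kappa^2\qquad(a=0,1).\tag{11}$$

(i) *There is a Cantor set $\mathcal C\subset\,]0,1[$ such that every strategy optimal at $x_0$ satisfies $\mathbb P^u_{x_0}(\mathcal C\subset\mathcal S)\ge e^{-\kappa}$.*

(ii) *There is $B>0$ such that $\mathcal N_\delta(x_0)\ge B\delta^{1-p}$ for all sufficiently small $\delta>0$.*

*Proof.* Take the objects of Proposition 6.3. Choose $x_-\in\partial\mathbf X$ and put $x_s=\phi(x_-,1+s)$ for $0\le s\le2$. By (A1), the orbit of $x_-$ never returns to $\partial\mathbf X$, so this is an embedded arc in $\mathbf X$. It avoids $\mathbf Y_4$, because $x_s\in\mathbf Y_4$ would imply $x_-\in\mathbf Y_{3-s}\subset\mathbf X$.

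Write $I=\{x_s:0\le s\le1\}$. Choose $b$ equal to $1$ on $I$ and to $0$ on $\mathbf Y_4$. Choose a smooth real function $\varsigma$ with $\varsigma(x_s)=s$, and put $g=\gamma\circ\varsigma$.

Add to $C_*$ a multiple of a nonnegative bump function at $x_{3/2}$, supported away from $I\cup\mathbf Y_4$, so that $\mathcal TC_*(x_1)=0$. Then both $C_*$ and $\mathcal TC_*$ vanish on $I$. The values of $\mathcal TC_*$ on the forward invariant set $\mathbf Y_4$ are unchanged.

Put $\psi_a=C(\cdot,a)-C_*$ and $\psi=\min\{\psi_0,\psi_1\}$. There are no jumps from $\mathbf Y_4$, so (2) gives $W=\mathcal T(C_*+\psi)$ there. On all of $\mathbf Y$, it gives
$$|W-\mathcal TC_*|\le\frac{\kappa^2+2\kappa\sup|W|}{\alpha}=O(\kappa).$$
Thus $W=O(\kappa)$ on $I$. Its derivative along $I$, which is $\alpha W-\min_aH(\cdot,a)$, is also $O(\kappa)$. These estimates are uniform over the costs in (11).

For $0\le s\le1$, we have
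$$H(x_s,1)-H(x_s,0)=\kappa\big[\mathcal T(C_*+\psi)(\gamma(s))-\ell(s)\big]=\kappa F(s),\tag{12}$$
where
$$\ell(s)=W(x_s)-\kappa^{-1}(\psi_1-\psi_0)(x_s).$$
Since $\|\ell\|_{\mathrm{Lip}}=O(\kappa)$ and $\|\psi\|_{\mathrm{Lip}}\le\kappa^2$, Proposition 6.3 applies for small $\kappa$.

Let $u$ be $\delta$-greedy at $x_0$, with $\delta\ge0$. The event $\{T_1>1\}$ has probability at least $e^{-\kappa}$. On this event, the action process during $]0,1[$ is the deterministic function $\pi_0(\cdot|x_0,s)$. By (12), this function selects action $0$ almost everywhere on $\{\kappa F>\delta\}$ and action $1$ almost everywhere on $\{\kappa F<-\delta\}$. Both sets are open.

If $\delta<\kappa a_0\theta^n$, every interval of $\mathcal J_n$ meets both sets. By connectedness, it contains a switching time. For $\delta=0$ this holds for all $n$. Since $\mathcal S$ is closed, it then contains the Cantor set $\mathcal C=\bigcap_n\bigcup\mathcal J_n$ on the event $\{T_1>1\}$. This proves (i).

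For small $\delta>0$, take the largest $n$ with $\delta<\kappa a_0\theta^n$. Then
$$\mathcal N(u,x_0)\ge e^{-\kappa-\alpha}m^n\ge e^{-\kappa-\alpha}\theta^{(1-p)n}\ge e^{-\kappa-\alpha}\Big(\frac{\delta}{\kappa a_0\theta}\Big)^{1-p},$$
which proves (ii). ∎

We can now state the threshold as a property of the flow. Fix $\phi$, $\mathbf X$, and $\alpha$. Say that a property holds *generically for small rates* if, for every family of jump maps satisfying (A2), there is $K_0>0$ for which the following is true. For every finite action set, all rates and costs satisfying (A3) with $K\le K_0$, and every $x_0\in\mathbf X$, the property holds for almost every price vector $c$.

**Theorem 6.5.** *Suppose* (A1) *and Assumption* B *hold.*

(i) *The conclusions of Theorem* 6.4 *hold whenever $1\le p<h/\alpha$.*

(ii) *The property that every strategy optimal at $x_0$ has $\mathcal N(u,x_0)<\infty$ holds generically for small rates if $\alpha>h$. It does not if $\alpha<h$.*

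(iii) *The infimum of the numbers $s\ge0$ for which $\mathcal N_\delta^c(x_0)=O(\delta^{-s})$ holds generically for small rates is*
$$\max\Big\{0,\ \frac h\alpha-1\Big\}.$$

*Proof.* We use the following part of [16, Theorem 4]. Suppose that a smooth flow without fixed points on a closed three-manifold has entropy $h_0>0$. Then it has compact invariant hyperbolic sets, with entropy arbitrarily close to $h_0$, on which it is conjugate to suspensions of full shifts under Hölder roof functions.

(i) Glue two copies of $\mathbf Y$ along their boundaries. Put the field $v$ on the first copy and $-v$ on the second. Using signed flow time as the collar coordinate, we obtain a smooth nonvanishing field on a closed three-manifold, with entropy at least $h$.

The quoted theorem gives a hyperbolic set with entropy greater than $p\alpha$. Its stable and unstable bundles are one-dimensional. It is connected and its periodic orbits are dense, while the collar contains no periodic point. Hence it lies in the interior of one copy. Reversing time if this is the second copy, we obtain a horseshoe of $\phi$ in $\mathbf X$, and Theorem 6.4 applies.

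(ii) If $\alpha>h$, take $\beta\in\,]h,\alpha[$ and $K_0<(\alpha-\beta)/L$ in Theorem 5.3(ii). If $\alpha<h$, apply (i) with $p=1$. For arbitrarily small $\kappa$, the property then fails for the cost $C_*$ and every $c\in[-\kappa^2,\kappa^2]^2$.

(iii) If $s>\max\{0,h/\alpha-1\}$, choose $p$ with $\max\{1,h/\alpha\}<p<1+s$. Apply Theorem 5.3(i) with $\beta\in\,]h,p\alpha[$ and $K_0<(\alpha-\beta/p)/L$. If $0\le s<h/\alpha-1$, choose $p\in\,]1+s,h/\alpha[$. By (i), the estimate fails on a square of prices for arbitrarily small rates. ∎

The chattering persists in the constrained problem of [7], even though randomized strategies are admitted there.

**Corollary 6.6.** *In the model of Theorem* 6.4, *let $\mathcal V_0$ and $\mathcal V_1$ be the criteria at $x_0$ with cost rates $C_*(x)$ and $a$, respectively. There is a nonempty open interval of bounds $B$ such that every strategy minimizing $\mathcal V_0$ subject to $\mathcal V_1\le B$ switches on a Cantor set with probability at least $e^{-\kappa}$.*

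*Proof.* Let $u'$ and $u''$ minimize $\mathcal V_0+c\mathcal V_1$ for $c=c'$ and $c=c''$, where $0<c'<c''<\kappa^2$. Put $B'=\mathcal V_1(u')$ and $B''=\mathcal V_1(u'')$. Then $B''\le B'$, and equality would make $u'$ optimal for both prices.

For the price $c'$, the function (12) takes both signs in $]0,1[$. By Lemma 4.2(i), there is therefore an open interval on which it is negative for $c'$ and positive for $c''$. No strategy is optimal for both prices, so $B''<B'$.

The set of pairs $(\mathcal V_0,\mathcal V_1)$ is convex by [7, Theorem 6.7]. Hence the constrained value is a convex function of the bound. It has the subgradient $-c'$ at $B'$ and $-c''$ at $B''$. At any $B\in\,]B'',B'[$, it therefore has a subgradient $-c$ with $c\in[c',c'']$. Every constrained minimizer for this bound minimizes $\mathcal V_0+c\mathcal V_1$, and Theorem 6.4(i) applies. ∎

*Example.* We show that the term $LK$ in Theorem 5.3 cannot be omitted, and that $L$ must depend on the jump maps. Take $\mathbf X=\,]-3,2[$. Let $v=1$ on $[-3,-1]$, $v>0$ on $[-1,0[$, $v=0$ on $[0,1]$, and $v<0$ on $]1,2]$. Then $h=0$.

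Given any $K\in\,]0,\alpha/15]$, put $\theta=K/(\alpha+K)$, and choose $N$ so that $m\ge2$ in (8). Take disjoint compact intervals $I_1,\dots,I_N\subset\,]0,1[$ of length $1/(2N)$, which is less than $\rho$. Choose the remaining data smooth and as follows.

- The map $g$ sends $\mathbf Y$ into $\mathbf X$, maps each $I_i$ affinely onto $[0,1]$, and satisfies $g(s-2)=s$ for $s\in[0,1]$.
- The rate is at most $K$. It equals $K$ on $\bigcup_iI_i$ for both actions $a\in\{0,1\}$. On $[-3,0]$ it equals $\kappa ab(x)$, where $0\le b\le1$ and $b=1$ on $[-2,-1]$.
- The function $C_*$ vanishes on $[-3,0]$ and equals $(\alpha+K)\mathsf d(i)$ on $I_i$.

For $w\in\Omega$, let $y(w)$ be the point with $g^n(y(w))\in I_{w_n}$ for all $n$. For a cost satisfying (11), and with $\psi$ as in the proof of Theorem 6.4, equation (2) gives
$$W(y(w))=\mathsf d(w_0)+\frac{\psi(y(w))}{\alpha+K}+\theta W(g(y(w))).$$
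Along $x_s=s-2$, we again have $H(x_s,1)-H(x_s,0)=\kappa[W(s)-\ell(s)]$ with $\|\ell\|_{\mathrm{Lip}}=O(\kappa)$. For small $\kappa$, Lemma 6.2 applies with $U_n=W\circ g^n\circ y$, $\theta_n=\theta$, and $R_0=\ell\circ y$. The images under $y$ of distinct cylinders of equal length lie in disjoint intervals. The proof of Theorem 6.4(i) now shows that every strategy optimal at $-2$ switches on a Cantor set with probability at least $e^{-\kappa}$, although the flow has zero entropy.
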